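# A SHORT PROOF OF HIERARCHICAL IDENTIFIABILITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Exact reconstruction of the observations does not, in general, determine the hidden layers of a hierarchical generative model. Anonymous (2027) showed that it does for a class of additive hierarchies with Gaussian innovations. Intermediate states are recovered up to permutation and component-wise affine maps, the root up to permutation and component-wise local diffeomorphisms, and the innovations up to linear maps. That proof finds each innovation subspace from the third derivatives of a log-density, under an assumption introduced for this purpose, and then recovers the state by projection. We show that this part of the argument can be replaced by one covariance identity and one substitution. The resulting proof is shorter and gives the full theorem from fewer hypotheses: it needs no Gaussian-flat condition, no smoothness of densities, and no assumption that Gaussian convolution is injective.

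## 1 Introduction

A latent representation is *identifiable* if all admissible models that explain the data agree on it, up to a specified class of transformations. Unrestricted nonlinear models lack this property (Hyvärinen & Pajunen, 1999). Depth adds a further obstacle, since a change of coordinates made by one layer can be undone by the next.

Anonymous (2027), which we call the *source paper*, overcomes this obstacle for transitions $y=\mu(z)+B\epsilon$ with an additive mean $\mu$ and a Gaussian innovation $\epsilon$. Its proof descends from the observations to the root. The longest part of each inductive step separates the state from the innovation. It introduces the *Gaussian-flat directions* of a density, assumes that they form the innovation subspace in both the true and the learned model, and derives their behavior under affine maps. It then projects these directions out, proves that the two projected means are local diffeomorphisms, and returns to the unprojected equation to recover the means and innovations.

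We observe that the other hypotheses already force the two innovation subspaces to agree. Suppose that
$$\mu(z)+B\epsilon=\hat\mu(\hat z)+\hat B\hat\epsilon .$$
The learned innovation $\hat\epsilon$ has mean zero given $\hat z$, by independence. It also has mean zero given $z$, by the centering assumption of the source paper. Taking covariances with $\hat\epsilon$ therefore deletes both nonlinear terms and leaves
$$B\,\mathbb E[\epsilon\hat\epsilon^\top]=\hat B\,\mathbb E[\hat\epsilon\hat\epsilon^\top].$$
Hence $B=\hat BR$ for an invertible $R$, and the first equation becomes $\hat\mu(\hat z)+\hat B(\hat\epsilon-R\epsilon)=\mu(z)$. Inverting the learned transition now identifies the state and the innovation together.

This paper makes two contributions. First, it turns this observation into a complete proof of the main theorem of the source paper, using no results beyond textbook analysis and probability. Second, it shows that the Gaussian-flat condition, which the source paper uses to make innovation directions distinguishable, can be deleted from that theorem.

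## 2 Background

**Generator-side constraints.** Lachapelle et al. (2023) identify the coordinates of a sufficiently nonlinear additive decoder by taking mixed derivatives, adapting a technique of Hyvärinen et al. (2019). Lyu & Fu (2022) remove component-wise distortions of a tall linear mixture using a left null space and a Khatri–Rao rank condition. Both calculations appear in the source paper and in our proof, where we carry them out in full.

**Separating signal from Gaussian noise.** Uniqueness of a Gaussian component is usually obtained from a maximality condition, as in non-Gaussian subspace analysis (Theis & Kawanabe, 2006) or ICA with Gaussian-free sources (Forré, 2026). The Gaussian-flat condition is of this kind. We rely instead on the orthogonality of a conditionally centered variable to functions of the conditioning variable. This principle is classical and underlies, for example, the theory of self-consistent random vectors (Tarpey & Flury, 1996). Only its use in the present theorem is new.

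**Hierarchical generative models.** The model, the theorem, the backward induction, and the idea of averaging over the innovation before the null-space calculation are due to the source paper. We know of no other proof of its theorem.

**Notation.** Layers are indexed by superscripts and coordinates by subscripts, and $\odot$ is the entrywise product. The matrices $J_F$ and $M_F$ have columns $\partial_iF$ and $\partial_i^2F$. A map is *additive* if $F(z)=\sum_iF_{(i)}(z_i)$. For $C^2$ maps $F$ and $u$ with $F$ additive, the chain rule gives
$$\partial_i\partial_j(F\circ u)=M_F(u)\,(\partial_iu\odot\partial_ju)+J_F(u)\,\partial_i\partial_ju. \tag{1}$$
A *monomial* matrix is the product of a permutation matrix and a nonsingular diagonal matrix. A *component-wise reparameterization* is a map $y\mapsto P\,(h_1(y_1),\dots,h_m(y_m))^\top$, where $P$ is a permutation matrix and each $h_a$ is $C^2$ with nowhere vanishing derivative.

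## 3 Model definition

We keep the numbering of the assumptions in the source paper. Assumptions 4 and 8 are each split into a part (a), which we use, and a part (b), which we do not.

### 3.1 Stochastic hierarchy with innovations

The states are $z^\ell\in\mathbb R^{d^\ell}$ for $\ell=0,\dots,L$, and only $x=z^L$ is observed. The following conditions concern each $\ell<L$.

**Assumption 1** (Invertible additive transitions). *The states satisfy*
$$z^{\ell+1}=f^\ell(z^\ell,\epsilon^\ell)=\mu^\ell(z^\ell)+B^\ell\epsilon^\ell,\qquad \mu^\ell=A^\ell r^\ell, \tag{2}$$
*where $r^\ell$ is additive and $C^2$ on $\mathbb R^{d^\ell}$, and $A^\ell$ and $B^\ell$ have full column rank. The Jacobian $[\,J_{\mu^\ell}\ \ B^\ell\,]$ is square, and it is nonsingular on the support of $z^\ell$.*

**Assumption 2** (Sufficient nonlinearity). *The columns of $[\,M_{r^\ell}\ \ J_{r^\ell}\,]$, or equivalently those of $[\,M_{\mu^\ell}\ \ J_{\mu^\ell}\,]$, are linearly independent at almost every point of the support of $z^\ell$.*

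**Assumption 3** (Overdetermined mixing). *The matrix $A^\ell$ has more rows than columns.*

**Assumption 4** (Gaussian innovations).

*(a) The innovation $\epsilon^\ell\sim\mathcal N(0,\Sigma^\ell)$, with $\Sigma^\ell\succ0$, is independent of $z^\ell$. The state $z^{\ell+1}$ has a positive density $p$ on $\mathbb R^{d^{\ell+1}}$.*

*(b) The density $p$ is $C^3$, and $\operatorname{Im}B^\ell$ equals the set of Gaussian-flat directions $\{v: D^3\log p(y)[u,v,v]=0\text{ for all }u,y\}$.*

In the source paper, positivity of $p$ is stated within the definition of the Gaussian-flat directions.

### 3.2 Learned stochastic hierarchy

An encoder maps $x$ to $(\hat z^0,\hat\epsilon^0,\dots,\hat\epsilon^{L-1})$, and a decoder computes
$$\hat z^{\ell+1}=\hat f^\ell(\hat z^\ell,\hat\epsilon^\ell)=\hat\mu^\ell(\hat z^\ell)+\hat B^\ell\hat\epsilon^\ell,\qquad \hat\mu^\ell=\hat A^\ell\hat r^\ell. \tag{3}$$
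Reconstruction is *exact* if $\hat z^L=x$ for every $x$.

**Assumption 5** (Learned hierarchy). *The hatted model has the same dimensions as the true one and satisfies Assumptions 1, 3 and 4.*

**Assumption 6** (Conditional centering). *Almost surely, $\mathbb E[\hat\epsilon^\ell\mid z^\ell]=0$.*

**Assumption 7** (Null-space nondegeneracy). *Let the columns of $\hat Q^\ell$ be a basis of the left null space of $\hat A^\ell$. At each point of the support of $z^\ell$, the only vector $w$ with*
$$(\hat Q^\ell)^\top\big(w\odot\partial_i\mu^\ell\odot\partial_j\mu^\ell\big)=0\quad\text{for all }i<j \tag{4}$$
*is $w=0$.*

This is the Khatri–Rao rank condition of the source paper, written as a linear system. It pairs learned with true coordinates of layer $\ell+1$. As in the proof of Proposition 1 there, it is read with the learned coordinates listed in matching order.

**Regularity conventions.** We take the encoder to be continuous and the support of $z^0$ to be the closure of its interior. Both conventions are explicit in Lachapelle et al. (2023), whose exact-reconstruction setting the source paper adopts. The source paper relies on such regularity when it applies a local inverse to $\hat z^\ell$ and when it differentiates identities on the support. So that nothing depends on this reading, Appendix C removes both conventions.

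## 4 Hierarchical identifiability

The following is Theorem 1 of the source paper with two hypotheses deleted. Assumption 8 is stated in Appendix A, and the proof is in Appendix B.

**Theorem 1** (Hierarchical identifiability). *Let reconstruction be exact, and let Assumptions 1–8 hold at every layer, omitting 4(b) for both hierarchies and omitting 8(b). Then, throughout the support,*
$$\hat z^\ell=P^\ell D^\ell z^\ell+c^\ell\quad(1\le\ell\le L-1),\qquad \hat\epsilon^\ell=R^\ell\epsilon^\ell\quad(0\le\ell\le L-1), \tag{5}$$
*for permutation matrices $P^\ell$, nonsingular diagonal matrices $D^\ell$, vectors $c^\ell$ and invertible matrices $R^\ell$. On each connected open subset of the support of $z^0$,*
$$\hat z^0=P^0k^0(z^0),$$
*where $P^0$ is a permutation matrix and $k^0$ is a component-wise map whose components are local diffeomorphisms.*

The source paper asserts (5) on connected neighborhoods. Here one set of matrices and vectors serves on the whole support.

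**Proof overview.** Suppose that the true and learned states at layer $\ell+1$ differ by a component-wise reparameterization. The null-space calculation shows that this map is affine, say $y\mapsto Hy+c$. The covariance identity then gives $HB=\hat BR$, so that
$$\hat f(\hat z,\hat\epsilon-R\epsilon)=H\mu(z)+c .$$
The right side contains no innovation. Both arguments of $\hat f$ are therefore functions of $z$, and centering makes the second one zero. Finally, (1) shows that the first one is a component-wise reparameterization, which continues the induction.

**Comparison with the original proof.** The step and lemma numbers in the middle column refer to Appendix B of the source paper.

| Task | Source paper | This paper |
|---|---|---|
| Show that the upper map is affine | Null-space calculation, then deconvolution with injectivity assumed (Steps 1–3) | The same calculation, then uniqueness of Laplace transforms |
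| Match the innovation subspaces | Third derivatives of two log-densities, their affine equivariance, and Assumption 4(b) for both models (Step 4) | One covariance |
| Recover the state and the innovation | A second null-space projection, two rank arguments, inversion of the projected mean, and separate recovery of means and innovations (Steps 4–6) | One substitution into $\hat f$, which is locally invertible by hypothesis |
| Separate the coordinates | A block-matrix identity transferring the rank condition to $\hat\mu$, then mixed derivatives (Lemma 1) | Mixed derivatives alone, applied to the inverse map as in Lachapelle et al. (2023) |

The two middle rows are the new part of the argument.

## 5 Discussion and conclusion

**Implications.** Conditional centering does more than enable the null-space calculation: it also fixes the innovation subspace. Moreover, Appendix B uses the learned version of Assumption 4 only through $\mathbb E[\hat\epsilon^\ell\mid\hat z^\ell]=0$ and a finite nonsingular covariance. For a continuous encoder, Gaussianity of the learned innovations is thus a consequence of (5) and need not be assumed.

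**Limitations and future directions.** Assumption 6 couples the learned model to the unobserved true state, and our proof depends on it, as the original does. Replacing it by a condition that can be checked in training would be useful. We do not treat the partial-identifiability result (Theorem 2) of the source paper.

**Conclusion.** Hierarchical identifiability follows from two known mixed-derivative calculations joined by a second-moment identity. No analysis of the densities of the states is needed.

## AI USE STATEMENT

This paper, including its proofs, was written by an AI system. The proofs have not been machine-checked.

## A Interpretation of assumptions

The last assumption concerns the scalar maps $h_a$ that relate true and learned coordinates at layer $\ell+1$. Let $\sigma_a^2$ be the variance of $(B^\ell\epsilon^\ell)_a$, and let $N\sim\mathcal N(0,1)$.

**Assumption 8** (Deconvolution regularity).

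*(a) The average $\bar h_a(t):=\mathbb E\,h_a(t+\sigma_aN)$ exists and is finite for every $t$. The values of $\mu^\ell_a$ on the support of $z^\ell$ include a nonempty open interval.*

*(b) Gaussian convolution is injective on a class of functions or distributions containing $h_a''$.*

Part (b) is made unnecessary by a standard fact (Lehmann & Romano, 2005, Theorems 2.7.1 and 4.3.1).

**Uniqueness of Laplace transforms.** *Let $g:\mathbb R\to\mathbb R$ be continuous, with $\int e^{ts}|g(s)|\,ds<\infty$ for all real $t$. Then $t\mapsto\int e^{ts}g(s)\,ds$ is smooth, and it vanishes on a nonempty open interval only if $g=0$.*

Indeed, the integral is an entire function of $t$, and on the imaginary axis it is the Fourier transform of $g$.

## B Proof of Theorem 1

For each $\ell$, the observation is a continuous function of $z^\ell$ and the subsequent innovations $e=(\epsilon^\ell,\dots,\epsilon^{L-1})$. Every learned variable is therefore also a continuous function of $(z^\ell,e)$. We say that an equation holds *identically* if it holds for all values of these arguments.

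*Proof of Theorem 1.* Apply Proposition 1 below for $\ell=L-1,\dots,0$. At $\ell=L-1$, its hypothesis holds with $h=\mathrm{id}$. For $\ell\ge1$, the support of $z^\ell$ is all of $\mathbb R^{d^\ell}$, so the proposition gives $\hat z^\ell=k(z^\ell)$ identically, with $k$ a component-wise reparameterization of $\mathbb R^{d^\ell}$. This is the hypothesis at layer $\ell-1$, where the proposition shows that $k$ is affine. Each application also gives $\hat\epsilon^\ell=R^\ell\epsilon^\ell$, and the last one gives the statement about the root. □

**Lemma 1** (Covariance identity). *Let $u+C\epsilon=\hat u+\hat C\hat\epsilon$, where $u,\hat u$ are random vectors in $\mathbb R^m$, the random vectors $\epsilon,\hat\epsilon\in\mathbb R^q$ are square integrable, and $C,\hat C\in\mathbb R^{m\times q}$. Suppose that $\hat C$ and $\hat\Sigma=\mathbb E[\hat\epsilon\hat\epsilon^\top]$ have rank $q$, and that $\mathbb E[\hat\epsilon\mid u]=\mathbb E[\hat\epsilon\mid\hat u]=0$. Then $K=\mathbb E[\epsilon\hat\epsilon^\top]$ is invertible, and $C=\hat CR$ with $R=\hat\Sigma K^{-1}$.*

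*Proof.* Since $u$ and $\hat u$ need not have moments, let $\tau_n$ clip each coordinate to $[-n,n]$. The centering conditions give $\mathbb E[(\tau_n(u)-\tau_n(\hat u))\hat\epsilon^\top]=0$. The integrand is bounded in norm by $\|u-\hat u\|\,\|\hat\epsilon\|$, which is integrable because $u-\hat u=\hat C\hat\epsilon-C\epsilon$. Letting $n\to\infty$ gives
$$\hat C\hat\Sigma=CK .$$
The left side has rank $q$, so $K$ is invertible. □

**Proposition 1** (One layer). *Fix $\ell$, omit it from the notation, and write $y=z^{\ell+1}$ and $\hat y=\hat z^{\ell+1}$. Under the hypotheses of Theorem 1, suppose that $\hat y=h(y)$ identically, where $h$ is a component-wise reparameterization of $\mathbb R^{d^{\ell+1}}$. Then:*

1. *$h(y)=Hy+c$ with $H$ monomial;*
2. *$\hat z=k(z)$ identically for a $C^2$ map $k$, and there is an invertible $R$ such that $\hat\epsilon=R\epsilon$ whenever $z$ lies in its support;*
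3. *$k$ is a component-wise reparameterization on each connected open subset $U$ of that support.*

*Proof.* List the coordinates of $\hat y$ so that $h$ involves no permutation. The hypothesis reads
$$h(\mu(z)+B\epsilon)=\hat\mu(\hat z)+\hat B\hat\epsilon. \tag{6}$$

**Step 1: The upper map is affine.** If $\sigma_a=0$, then $\bar h_a=h_a$. Otherwise, with $\phi_a$ the density of $\mathcal N(0,\sigma_a^2)$,
$$\bar h_a(t)=e^{-t^2/(2\sigma_a^2)}\int e^{ts/\sigma_a^2}\,h_a(s)\,\phi_a(s)\,ds. \tag{7}$$
In both cases $\bar h_a$ is $C^2$. Multiply (6) by $\hat Q^\top$, which annihilates $\hat\mu$, and condition on $z$. Independence of $\epsilon$ and $z$, together with Assumption 6, gives $\hat Q^\top\bar h(\mu(z))=0$ almost surely, and hence on the support. By (1), the mixed derivatives of this equation are exactly (4) with $w_a=\bar h_a''(\mu_a(z))$. Thus $\bar h_a''(\mu_a(z))=0$ on the support, for every $a$.

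If $\sigma_a=0$, then $\mu_a(z)=y_a$ has support $\mathbb R$, so $h_a''\equiv0$. If $\sigma_a>0$, then by Assumption 8(a) the function $\bar h_a$ agrees on an interval with an affine function $\lambda$. Gaussian averaging leaves $\lambda$ unchanged. By (7), the Laplace transform of $(h_a-\lambda)\phi_a$ then vanishes on an interval, so $h_a=\lambda$. Since $h_a'\ne0$, this proves (1) of the proposition.

**Step 2: Covariance.** Apply Lemma 1 to (6) with $u=H\mu(z)+c$, $\hat u=\hat\mu(\hat z)$, $C=HB$ and $\hat C=\hat B$. The two centering conditions follow from Assumption 6 and from the independence of $\hat\epsilon$ and $\hat z$. We obtain $HB=\hat BR$ with $R$ invertible, so (6) becomes
$$\hat f(\hat z,\hat\epsilon-R\epsilon)=H\mu(z)+c\qquad\text{identically.} \tag{8}$$

**Step 3: Inversion.** The encoder is continuous and $x$ has full support, so every value of $\hat z$ lies in the support of its law. Hence $J_{\hat f}=[\,J_{\hat\mu}(\hat z)\ \ \hat B\,]$ is nonsingular at every point occurring in (8). The pair $(\hat z,\hat\epsilon-R\epsilon)$ is continuous in $(z,e)$. Near any point it therefore equals a $C^2$ local inverse of $\hat f$ evaluated at $H\mu(z)+c$.

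The pair is thus locally constant in $e$. Since $e$ ranges over a Euclidean space, the pair is a $C^2$ function $(k(z),b(z))$ of $z$ alone. Finally, $b(z)=\mathbb E[\hat\epsilon-R\epsilon\mid z]=0$ almost surely, and hence on the support. This proves (2) of the proposition, and on the support (8) reduces to
$$\hat\mu(k(z))=H\mu(z)+c. \tag{9}$$

**Step 4: Coordinate separation.** On $U$, the matrix $J_{\hat\mu}(k)J_k=HJ_\mu$ has full column rank, so $k$ has a $C^2$ local inverse $v$ near each point. By (9), $\mu\circ v=H^{-1}(\hat\mu-c)$ is additive. Equation (1) gives
$$M_\mu(v)\,(\partial_iv\odot\partial_jv)+J_\mu(v)\,\partial_i\partial_jv=0\qquad(i\ne j).$$
By Assumption 2, $\partial_iv\odot\partial_jv=0$ on a dense set, and hence everywhere. Each row of the nonsingular matrix $J_v$ thus has a single nonzero entry, so $J_v$ and $J_k$ are monomial. By continuity, the positions and signs of the nonzero entries of $J_k$ are constant on $U$. This proves (3) of the proposition when $U$ is convex, which is all that the induction requires.

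For a general connected $U$, reorder the coordinates of $\hat z$ so that $J_k$ is diagonal. Let $s_i$ and $\hat s_i$ be antiderivatives of $\|H\mu_{(i)}'\|$ and $\|\hat\mu_{(i)}'\|$. Since $\hat\mu_{(i)}'(k_i)\,\partial_ik_i=H\mu_{(i)}'(z_i)$, the function $\hat s_i(k_i(z))-\operatorname{sign}(\partial_ik_i)\,s_i(z_i)$ has zero gradient and is constant on $U$. As $\hat s_i$ is strictly increasing on the interval $k_i(U)$, the value $k_i(z)$ depends only on $z_i$. □

## C Removing the regularity conventions

This appendix is not used above. It covers discontinuous encoders and arbitrary root supports.

**Proposition 2** (Arbitrary encoders and supports). *Assume the hypotheses of Theorem 1, but let the encoder be merely measurable and the support of $z^0$ be arbitrary. Then (5) holds almost surely. The conclusion for the root holds on each connected open subset of the support of $(z^0,\epsilon^0,\dots,\epsilon^{L-1})$ on which $\hat z^0$ is continuous.*

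The last restriction loses nothing, because the conclusion for the root itself implies that $\hat z^0$ is continuous on the set in question.

*Proof.* The convention on the support was used only to differentiate in Step 1, and continuity of the encoder was used only in Step 3.

**Differentiation on the support.** The root has a density, because $f^0$ maps null sets to null sets and $z^1$ has a density. Suppose that a scalar $C^1$ function vanishes on the support of $z^0$. Its zeros with nonzero gradient form a hypersurface, which has probability zero. Its gradient therefore vanishes almost surely, and hence on the support. Applying this twice justifies Step 1.

**Layers above the root.** For $\ell\ge1$, the state $\hat z^\ell$ has full support, so $\det J_{\hat f}$ never vanishes and has constant sign. The map $\hat f$ is additive in all its scalar arguments. Thus $\hat f(w')-\hat f(w)=\bar J\,(w'-w)$, where the $i$th column of $\bar J$ is $\int_0^1\hat f_{(i)}'(w_i+t(w_i'-w_i))\,dt$. By multilinearity, $\det\bar J$ is an average of values of $\det J_{\hat f}$, so it is nonzero and $\hat f$ is injective. (Univalence of separable maps is an old subject; see Kojima & Todd, 1978.) Step 3 now follows by applying the global $C^2$ inverse of $\hat f$ to (8).

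**The root.** Put $\delta=\hat\epsilon-R\epsilon$. Lemma 1 gives $\mathbb E[\delta\hat\epsilon^\top]=\hat\Sigma-RK=0$, so $\operatorname{Cov}(R\epsilon)=\hat\Sigma+\operatorname{Cov}(\delta)$. Let $\xi\sim\mathcal N(0,\operatorname{Cov}\delta)$ be independent of $z$. Take characteristic functions in
$$\hat\mu(\hat z)+\hat B\hat\epsilon=H\mu(z)+c+\hat BR\epsilon$$
and cancel the Gaussian factor of $\hat B\hat\epsilon$. This shows that $\hat\mu(\hat z)$ has the same law as $H\mu(z)+c+\hat B\xi$.

Hence, almost surely, $\hat f(t,-\xi)=H\mu(z)+c$ for some $t$ in the support of $\hat z$. For fixed $z$, the solutions $(t,\xi)$ of this equation are isolated, so there are only countably many. By independence, the Gaussian vector $\xi$ is concentrated on a countable set. Therefore $\operatorname{Cov}\delta=0$, and $\delta=0$ almost surely.

On an open subset of the support where $\hat z$ is continuous, (8) shows that $\delta$ is continuous, and so $\delta$ vanishes there. The local inversion of Step 3 and the argument of Step 4 then apply on that set. □
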